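# Maximal failure of the mean-field composition in a population of competing agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent agents play a minority game and redraw their strategy from a distribution $P_0$ when their score falls below $-z_c$. Mean-field theory predicts the stationary composition $P\propto P_0/P_c$, where $P_c$ is the probability that two outputs of an agent differ. It is proved that, for every fixed $z_c$, the worst-case total variation error of this law over symmetric three-point $P_0$ tends to one as the number of agents $N$ grows. In the example, almost deterministic strategies are drawn with a probability $q$ such that $N^{-1/2}\ll q\ll(\log N)^{-2}$. Their predicted share is as close to one as desired, while their true share vanishes. For a fixed, finite, symmetric $P_0$ with $P_c>0$, containing both unbiased and biased strategies, the time-averaged error is also bounded from below. That bound stays positive as $N\to\infty$ unless the replacements of biased agents concentrate on a vanishing fraction of the rounds.

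---

Populations that compete to be in the minority are among the simplest systems in which selection produces collective order [1,2]. When losing agents replace their strategies, the population self-segregates and the most predictable agents become the most common [2]. Mean-field (MF) treatments describe this effect well in simulations of about a hundred agents [3,4]. Vázquez [4] combined a balance equation for the composition with the hypothesis that the loss rate of an agent is proportional to $P_c$. He obtained the law $P\propto P_0/P_c$, which contains neither $N$ nor $z_c$, and proposed that it is universal.

The question addressed here is how accurate this law can be in the stationary state of the non-interacting agents (NIA) model of [4]. The main result is that at a fixed threshold it admits no nontrivial error bound uniform in $P_0$, however large the population is.

The model and an exact sum rule come first. The sum rule gives a short lower bound for a fixed $P_0$, which covers the binomial distributions of [4]. The example is then constructed and analyzed, and the results are finally compared with earlier treatments.

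Consider $N$ (odd) agents. Agent $i$ has a bias $x_i\in(-1,1)$, and in each round it independently plays $\sigma_i=\pm1$ with mean $x_i$. The variance of its action is $v_i=1-x_i^2=2P_c(x_i)$. The majority side is $\omega=\operatorname{sign}\sum_i\sigma_i$.

Let $z_c\ge0$ be an integer and $d=z_c+1$. The wealth $w_i$ is the score plus $d$, so a round changes it by $-\sigma_i\omega$. An agent that reaches $w_i=0$ dies. Its place is taken by a newborn with wealth $d$ and a bias drawn from a finitely supported $P_0$. Initially all wealths equal $d$ and the biases are drawn from $P_0$. The MF law is

$$P_*(x)\propto \frac{P_0(x)}{1-x^2}.\tag{1}$$

Put $p=2$ for even $d$ and $p=1$ for odd $d$. Replacements occur only at multiples of $p$.

Time is sent to infinity before $N$, and no ergodicity is assumed. Allow the value $w=\infty$, which makes the state space compact and the transition rule continuous. A *stationary state* is any weak limit point of the Cesàro averages of the law of the trajectory shifted by $0,p,2p,\dots$. It is a two-sided process that obeys the same rules and is invariant under shifts by $p$. Every limit point of the time-averaged mean composition comes from such a state. Its probability and expectation are written $\mathbb P$ and $\mathbb E$, and $\langle\cdot\rangle$ is the expectation averaged over a period.

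Agents with $x=0$ are called neutral and the others biased. Their numbers are $N_0$ and $N_b$. Let $q=1-P_0(0)$, let $D_t$ be the number of replacements at time $t$, and put $B=\langle D\rangle$. Given the history $\mathcal F_t$ before a round, define

$$M=\sum_i x_i,\qquad h=\mathbb E[\omega\mid\mathcal F_t],\qquad \tau_i=\mathbb P\Big(\sum_{j\ne i}\sigma_j=0\,\Big|\,\mathcal F_t\Big).$$

An agent affects $\omega$ only when the others are tied. Hence $\partial h/\partial x_i=\tau_i$, and the expected loss of the agent is

$$\mathbb E[\sigma_i\omega\mid\mathcal F_t]=x_ih+v_i\tau_i .\tag{2}$$

This identity is due to Lo, Hui and Johnson [3].

All neutral agents have the same tie probability $\tau_0\le C/\sqrt{N_0}$. Their wealth has unit steps and nonpositive drift, so it grows sublinearly in time. Their losses therefore balance what their newborns bring in:

$$(1-q)\,dB=\langle N_0\tau_0\rangle\le C\sqrt N.\tag{3}$$

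The biased agents cannot lose more than their newborns bring in, so

$$\langle Mh\rangle+\Big\langle\sum_{i\ \mathrm{biased}}v_i\tau_i\Big\rangle\le q\,dB.\tag{4}$$

The law (1) amounts to neglecting the term $x_ih$ in eq. (2). Both results below are lower bounds on its total contribution $\langle Mh\rangle$.

The local limit theorem will be used in the following form [5]. A sum of independent $\pm1$ variables with mean $M$ and variance $V$ takes a value $k$ of the right parity with probability

$$\sqrt{2/(\pi V)}\;e^{-(k-M)^2/2V}+O(1/V),\tag{5}$$

where the implied constant is absolute.

The first case is that of a fixed $P_0$. Let $\hat P$ be the instantaneous composition and $D^b_t$ the number of biased agents replaced at time $t$. Define

$$\Delta=\big\langle\|\hat P-P_*\|_{TV}\big\rangle,\qquad \kappa=\big\langle\min\big(D^b/\langle D^b\rangle,\,1\big)\big\rangle .$$

A steady replacement rate, as in the stationary solution of the rate equations of [4], gives $\kappa=1/p$. The number $\kappa$ is small only if almost all these replacements fall in a small fraction of the rounds.

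**Theorem 1.** *Let $P_0$ be symmetric, with finite support in $(-1,1)$ and $0<P_0(0)<1$. There are $c,C>0$, depending only on $P_0$, such that every stationary state satisfies*

$$\Delta\ge \frac{c\,\kappa^2}{(z_c+1)^2}-\frac{C}{\sqrt N}.\tag{6}$$

*Proof.* We may take $N$ large. The variance of $\sum_i\sigma_i$ is of order $N$. By eq. (5), all the $\tau_i$ are $O(N^{-1/2})$ and differ from one another by $O(1/N)$. Eqs. (3) and (4) then give

$$\langle Mh\rangle\le N\Big\langle\tau_1\Big[\frac{\hat P(0)}{P_0(0)}-\sum_x(1-x^2)\hat P(x)\Big]\Big\rangle+C\le C\sqrt N\,\Delta+C,\tag{7}$$

because the square bracket vanishes at $\hat P=P_*$. They also give $dB\ge\langle|\sum_i\sigma_i|\rangle\ge c\sqrt N$, so $\langle D^b\rangle=qB\ge c\sqrt N/d$.

An agent with $w_i=1$ dies exactly when $\sigma_i\omega=1$. With $Z=\sum_{w_i=1}x_i^2$ we can thus write

$$M_{t+1}-M_t=-\tfrac12\sum_{w_i=1}x_i-\tfrac12\,\omega Z+\xi .$$

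Here $\xi$ is the sum of the new biases minus $\frac{\omega}{2}\sum_{w_i=1}x_i(\sigma_i-x_i)$. Each agent with $w_i=1$ dies with probability at least $c$, so $\langle Z\rangle\le CB$. Consequently $\langle|\xi|\rangle\le C\sqrt B\le CN^{1/4}$.

If $|M_t|\le\sqrt N$, both values of $\omega$ have probability at least $c$. The sum of the first two terms then has conditional mean modulus at least $cZ$. Since $Z\ge cD^b_{t+1}$, we obtain

$$3\langle|M|\rangle\ge c\big\langle\min(D^b,\sqrt N)\big\rangle-CN^{1/4}\ge c\,\kappa\sqrt N/d-CN^{1/4}.$$

The Berry–Esseen theorem gives $Mh\ge c\sqrt N\,\psi(|M|/\sqrt N)-C$, where $\psi(y)=y^2/(1+y)$ is convex and increasing. By Jensen's inequality, $\langle Mh\rangle\ge c\sqrt N\kappa^2/d^2-C$. Together with eq. (7) this proves eq. (6). ∎

Theorem 1 applies to the NIA model of [4] for every number of inputs $K\ge2$. At a fixed threshold, the MF composition and a steady replacement rate cannot both become exact as $N\to\infty$.

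The error can be far larger than eq. (6) suggests. Fix $L>0$ and take

$$P_0(0)=1-q,\qquad P_0(a)=P_0(-a)=q/2,\qquad v:=1-a^2=q/L.\tag{8}$$

For small $q$ the biased agents are rarely drawn, but they are almost deterministic. Eq. (1) assigns them the share $L/(L+1-q)$.

**Theorem 2.** *Fix $z_c$ and $L$, and let $P_0$ be given by eq. (8). Let $N\to\infty$ and $q\to0$ in such a way that*

$$q\sqrt N\to\infty,\qquad q\log^2N\to0.\tag{9}$$

*Then $\langle N_b\rangle/N\to0$ for any choice of stationary states.*

In particular, fix $z_c$ and $\varepsilon>0$, and take $L$ large. For every sufficiently small $q$, the mean composition is at total variation distance more than $1-\varepsilon$ from $P_*$ for all odd $N$ between $q^{-3}$ and $\exp(q^{-1/3})$. The choice $q=(\log N)^{-3}$ shows that the worst-case error tends to one as $N\to\infty$.

The mechanism is the following. When one side is in the majority, its young supporters die and its young opponents survive. Thus $M$ responds to the outcomes, and the randomness of the outcomes keeps $M$ away from zero. The resulting loss $\langle Mh\rangle$ turns out to use up the whole right-hand side of eq. (4). To leading order nothing is left for the only term that the MF theory retains.

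The proof has six steps. From now on constants may depend on $d$ and $L$. Write $N_\pm$ for the numbers of agents with bias $\pm a$, and put $J=|N_+-N_-|$.

*First, the imbalance is small.* Match as many agents as possible into couples of opposite bias. This leaves $J$ singles, all with the sign of $M$. If the singles were neutral, symmetry would give $h=0$.

Now raise the modulus of their bias from $0$ to $a$. Then $|h|$ grows at rate $J\tau$, where $\tau\le C/\sqrt{N_0}$ is the tie probability of a single. Let $V_0\in[vN,N]$ be the initial variance of $\sum_i\sigma_i$, and note that $vN\to\infty$. By eq. (5), $\tau\ge c/\sqrt{V_0}$ as long as the modulus of the bias is below $\min(1/2,\sqrt{V_0}/J)$. Therefore

$$Mh\ge0,\qquad c\min(1,J/\sqrt N)\le|h|\le CJ/\sqrt{N_0}.$$

Eqs. (3) and (4) give $\langle Mh\rangle\le Cq\sqrt N$, and hence

$$\begin{gathered}\langle J^2\mathbf 1_{J\le\sqrt N}\rangle\le CqN,\qquad \langle J\mathbf 1_{J>\sqrt N}\rangle\le Cq\sqrt N,\\ \langle J\rangle\le C\sqrt{qN},\qquad \langle h^2\sqrt{N_0}\rangle\le Cq\sqrt N .\end{gathered}\tag{10}$$

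*Second, the number of biased agents changes slowly.* We show that for every $k\ge1$

$$\big\langle|N_b(t+k)-N_b(t)|\big\rangle\le C\sqrt{qkN}.\tag{11}$$

Counting births and deaths gives the bound $2qBk$, which suffices for $k\le4/v$. For larger $k$ put $\ell=\sqrt{vk}\ge2$.

Make the matching part of the state. A couple lasts until one of its members dies. Newborns enter as singles, and singles of opposite signs are matched at once. Call couples and singles *units*. Their number $U$ satisfies $N_b=2U-J$.

Let $W$ be the total wealth of a unit and $\zeta$ the sum of its actions, so that a round changes $W$ by $-\omega\zeta$. For a couple, $\zeta=\pm2$ with probability $v/4$ each and $\zeta=0$ otherwise. By eq. (2) every unit has nonpositive drift, because the terms $x_ih$ cancel in a couple and are nonnegative for a single.

Let $\varphi$ be bounded, concave and nondecreasing, with $\varphi(0)=0$, and put $\Psi=\sum_{\rm units}\varphi(W)$. In the play of a round, the expected change of $\varphi(W)$ is at most

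$$\tfrac v4\,[\varphi(W+2)+\varphi(W-2)-2\varphi(W)]\quad\text{or}\quad\tfrac12\,[\varphi(W+1)+\varphi(W-1)-2\varphi(W)]$$

for a couple or a single, respectively. Removing agents of zero wealth leaves $\Psi$ unchanged. A biased newborn adds $\varphi(d)$. Forming a couple cannot increase $\Psi$, since $\varphi$ is subadditive.

Take first $\varphi(W)=W-W^2/(4\ell)$ up to $W=2\ell$, and constant afterwards. Each unit with $W\le\ell$ then loses at least $v/(4\ell)$ on average. By stationarity, the number $U_\ell$ of such units satisfies

$$\langle U_\ell\rangle\le4\ell\,qdB/v\le C\ell\sqrt N .$$

Take next $\varphi(W)=\min(W/\ell,1)$, so that $0\le U-\Psi\le U_\ell$. The increase of $\Psi$ over $k$ rounds is at most $d/\ell$ times the number of biased births, plus a martingale.

To bound the martingale, write the change due to play as $-\omega\sum_j\beta_j\zeta_j+\sum_j\gamma_j\zeta_j^2$. The coefficients are $\mathcal F_t$-measurable and have modulus at most $1/\ell$. The $\zeta_j$ are independent, and they are centered for couples. The conditional variance of the change is thus at most $C(vN+J^2)/\ell^2$.

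Use eq. (10) to estimate the rounds with $J\le\sqrt N$ in $L^2$ and the other rounds in $L^1$. The martingale has mean modulus at most

$$C\big(\sqrt{kqN}+kq\sqrt N\big)/\ell\le Ckq\sqrt N/\ell .$$

The births obey the same bound. The increment of $\Psi$ has mean zero, so its mean modulus is twice the mean of its positive part. Since $\ell$ and $kq/\ell$ are both $O(\sqrt{qk})$, eq. (11) follows.

*Third, the replacement rate is locally constant.* For multiples $t$ of $p$ put

$$b_t=\frac{d\,D_t}{p\sqrt N},\qquad \nu_t=\frac{N_0(t)}N,$$

so that $\mathbb Eb_0=dB/\sqrt N$. We show that for fixed $S>0$ and $\delta\in(0,1)$

$$\max_{|t|\le S/q}\mathbb E|b_t-b_0|\to0,\qquad \mathbb E\big(b_0-C\nu_0/\sqrt\delta\big)_+\le C\delta^{1/4}+o(1),\tag{12}$$

with $C$ independent of $\delta$.

Let $f(w,k)$ be the probability that a simple random walk started at $w$ first reaches $0$ at time $k$. Put $\Phi(w,k)=\sum_{j\ge0}f(w+jd,k)$ and $u(k)=\Phi(d,k)$. Then $\Phi(w,0)=\mathbf 1_{w=0}$, and for $k,w\ge1$

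$$\Phi(0,k)=u(k),\qquad \Phi(w,k)=\tfrac12[\Phi(w-1,k-1)+\Phi(w+1,k-1)].$$

We need three estimates, the last two for $w$ and $k$ multiples of $p$:

$$\begin{aligned}|\Phi(w+1,k-1)-\Phi(w-1,k-1)|&\le Ck^{-1}e^{-cw^2/k},\\ \Phi(w,k)&=\tfrac pd\,(2\pi k)^{-1/2}e^{-w^2/2k}+O(k^{-1}),\\ u(k)&=\tfrac pd\,(2\pi k)^{-1/2}+O(k^{-3/2}).\end{aligned}\tag{13}$$

If $R_k$ is the walk started at zero, then

$$f(w,k)=\tfrac wk\Pr(R_k=w)=\tfrac12\big[\Pr(R_{k-1}=w-1)-\Pr(R_{k-1}=w+1)\big].$$

On its parity class this function is unimodal in $w$, and it is bounded by $Ck^{-1}e^{-cw^2/k}$. Bounding its total variation beyond $w-1$ gives the first estimate.

By unimodality, $\Phi(w,k)$ equals $(p/d)\sum_{w'\ge w}f(w',k)+O(1/k)$. This sum telescopes, and eq. (5) gives the second estimate.

For the third, $u$ has generating function $F^d/(1-F^d)$, where $F(z)=(1-\sqrt{1-z^2})/z$ has modulus below one off the real half-lines $|z|\ge1$. There is an inverse square root singularity at $z=1$. At $z=-1$ the singularity is of the same kind for even $d$, and of square root type for odd $d$. The transfer theorem of singularity analysis [6] gives the estimate.

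Now let $T\sim\delta N$ be a multiple of $p$, and follow $\sum_{i\ \rm neutral}\Phi(w_i(s),t-s)$ from $s=-T$ to $s=t$. At times $s<t$ a death removes $u(t-s)$ and a birth adds the same amount. This yields the exact identity

$$D_t-D^b_t=G_t+\sum_{-T<s<t}[N_0(s)-N_0(s-1)]\,u(t-s)-\sum_{-T\le s<t}\omega_s\sum_{i\ \rm neutral}\alpha_{i,s}\,\sigma_i(s),\tag{14}$$

where

$$G_t=\sum_{i\ \rm neutral}\Phi(w_i(-T),T+t),\qquad \alpha_{i,s}=\tfrac12[\Phi(w_i(s)+1,t-s-1)-\Phi(w_i(s)-1,t-s-1)].$$

Sum the second term of eq. (14) by parts along the multiples of $p$. By eqs. (11) and (13), its mean modulus is at most

$$C\sqrt{qN}+C\sum_{k\le 2T}\sqrt{qkN}\,k^{-3/2}\le C\sqrt{qN}\log N=o(\sqrt N).\tag{15}$$

For the third term, stationarity of $\sum_{i\ \rm neutral}\min(w_i,w)$ shows that on average at most $2dB$ neutral agents have any given wealth $w$. Hence $X_k=\sum_{i\ \rm neutral}e^{-cw_i^2/k}$ has mean at most $C\sqrt{kN}$. Also $X_k\le N_0$, so $\tau_0X_k\le C\sqrt{X_k}$.

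The summand with $t-s=k$ has conditional mean of modulus at most $C\tau_0X_k/k$. Its conditional second moment is $\sum_i\alpha_{i,s}^2\le CX_k/k^2$. The drift of the third term is therefore at most $C(TN)^{1/4}$ in $L^1$, and its martingale part has variance $O(\sqrt N)$. As $\mathbb ED^b_t=o(\sqrt N)$, we conclude that

$$\mathbb E|D_t-G_t|\le\big(C\delta^{1/4}+o(1)\big)\sqrt N .$$

Since $S/q=o(\sqrt T)$, eq. (13) gives $|G_t-G_0|\le C/\delta$. As $\delta$ is arbitrary, the first claim in eq. (12) follows. The second follows from $G_0\le CN_0(-T)/\sqrt T$, because $\mathbb E|N_0(-T)-N_0(0)|=o(N)$ by eq. (11).

Choose a continuous function $0\le\chi(b,\nu)\le1$ with compact support in $(0,\infty)\times(0,1]$. Let it equal one when $\delta\le b\le2C/\sqrt\delta$ and $\nu\ge\delta$. Write $\chi=\chi(b_0,\nu_0)$ and $b=b_0$. By eq. (12),

$$\mathbb E[\chi b]\ge dB/\sqrt N-C\delta^{1/4}-o(1).\tag{16}$$

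The remaining steps prove, for fixed $\delta$, that

$$\frac{\langle Mh\rangle}{q\sqrt N}\ge\mathbb E[\chi b]-o(1).\tag{17}$$

In them, constants may also depend on $\delta$. We may pass to subsequences, and we may assume that $\mathbb E\chi$ stays away from zero, since otherwise eq. (17) is trivial.

Let $\mathbb P'=\chi\,\mathbb P/\mathbb E\chi\le C\,\mathbb P$. Under $\mathbb P'$ the dynamics after time $0$ is unchanged, $b$ lies between two positive constants, and $\nu_0$ is bounded below. By eqs. (11) and (12), a shift by a multiple of $p$ of size $O(1/q)$ changes $\mathbb P'$ by $o(1)$ in total variation. Below, $o(\cdot)$ applied to a random variable refers to convergence in $\mathbb P'$-probability.

*Fourth, the young biased agents record the outcomes.* Fix a window $0\le t\le S/q$. The number of biased births and deaths in it has mean $O(\sqrt N)$. Thus $N_0\ge cN$ throughout the window, except with $\mathbb P'$-probability $O(N^{-1/2})$. Eqs. (9) and (10) then give

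$$\mathbb E'\sum_{0\le t\le S/q}h_t^2\le C_S.\tag{18}$$

Let $\mathbb Q$ be obtained from $\mathbb P'$ by making each $\omega_t$ in the window a fair coin, and keeping the conditional law of the rest of the round given $\omega_t$. The relative entropy of $\mathbb P'$ with respect to $\mathbb Q$ is at most the left-hand side of eq. (18). Hence $\mathbb P'(E)\le(C_S+\log2)/\log(1/\mathbb Q(E))$. Events of vanishing $\mathbb Q$-probability therefore have vanishing $\mathbb P'$-probability.

This gives a *transfer rule*. Suppose that $H_s\ge0$ and $\mathbb E_{\mathbb Q}[H_s\mid\mathcal F_s]\le\xi_s$, with $\xi_s$ measurable with respect to $\mathcal F_s$. If $\sum_s\xi_s=o(\sqrt{qN})$, then $\sum_sH_s=o(\sqrt{qN})$.

To see this, discard the terms from the moment the partial sum of the $\xi_s$ exceeds $\varepsilon_N\sqrt{qN}$, where $\varepsilon_N\to0$ slowly. With $\mathbb P'$-probability tending to one nothing is discarded, and Markov's inequality under $\mathbb Q$ controls what remains. The rule also holds with $\mathbb P'$ in place of $\mathbb Q$.

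Put $Y_0=0$ and $Y_{t+1}=Y_t+\omega_t$. Let $n_\pm(t)$ count the agents of bias $\pm a$ that were born in $(0,t]$ and are alive at $t$. We claim that, for any sequence of times $t$ in the window,

$$\begin{aligned}n_+(t)&=bq\sqrt N\,\big(\max\nolimits_{[0,t]}Y-Y_t\big)+o(\sqrt{qN}),\\ n_-(t)&=bq\sqrt N\,\big(Y_t-\min\nolimits_{[0,t]}Y\big)+o(\sqrt{qN}).\end{aligned}\tag{19}$$

The two cases are symmetric, so we treat $n_+$. An ideal agent, born at $s$ and always playing $+1$, is alive at $t$ exactly when $\max_{[s,t]}Y<Y_s+d$. Let $I(s,t)$ be the indicator of this event. Its $\mathbb Q$-mean given $\mathcal F_s$ is at most $C/\sqrt{t-s+1}$. If $K_s$ agents of bias $+a$ are born at time $s$, the ideal count is

$$\hat n(t)=\sum_{0<s\le t}K_sI(s,t).$$

Given $D_s$, the variable $K_s$ is binomial with parameters $D_s$ and $q/2$. By eqs. (9) and (12), $\mathbb E'|K_s-qD_0/2|=o(q\sqrt N)$ uniformly over multiples $s$ of $p$. The transfer rule gives

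$$\hat n(t)=\tfrac12\,qD_0\sum_{0<s\le t,\ p|s}I(s,t)+o(\sqrt{qN}).$$

Under $\mathbb Q$ the reversed path $Y_{t-r}-Y_t$ is a simple random walk. The indicators count its visits to the $d$ levels at and just below its running maximum. Between its first passages to $j$ and to $j+1$, it visits each of the levels $j,\dots,j-d+1$ twice on average. The condition $p|s$ retains exactly $d/p$ of these levels.

The counts for different $j$ are independent and have bounded variance, and the maximum is of order at most $q^{-1/2}$. By Kolmogorov's inequality, the last sum equals $(2d/p)(\max_{[0,t]}Y-Y_t)+o(q^{-1/2})$. This proves eq. (19) for $\hat n$.

It remains to compare real and ideal agents. Say that a biased agent *slips* when it plays against its bias, which has probability at most $v=q/L$ per round. The probability that one of the $N$ places sees more than $\log N$ slips in the window is at most $N(C_S/\log N)^{\log N}\to0$. Outside this event, the real and ideal wealths of a living agent differ by at most $2\log N$.

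Suppose that a young agent and its ideal copy have different fates at time $t$. Then the agent slipped for the first time in some round $r<t$. Moreover, the minimum of its ideal wealth over $[r+1,t]$ lies within $2\log N$ of zero. Given $\mathcal F_{r+1}$, the latter event has $\mathbb Q$-probability at most $C\log N/\sqrt{t-r}$. The number of first slips in round $r$ has conditional $\mathbb P'$-mean at most $v\,\hat n(r)$.

Apply the transfer rule successively to the differing fates, to the first slips and to the indicators $I(s,r)$. This reduces the error to

$$Cv\log N\sum_sK_s\sum_{s\le r<t}\frac1{\sqrt{(r-s+1)(t-r)}}\le Cv\log N\sum_sK_s .$$

The right-hand side has mean $O(q\sqrt N\log N)=o(\sqrt{qN})$, which proves eq. (19).

The bound on slips also controls the *old* agents, meaning those present at the start of the window. An old agent of bias $+a$ cannot die during $(t_1,t_2]$ if

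$$\max\nolimits_{[0,t_1]}Y>\max\nolimits_{[t_1,t_2]}Y+2\log N,\tag{20}$$

since it had positive wealth at the earlier maximum. The same holds for bias $-a$, with $-Y$ in place of $Y$. Note that $\log N=o(q^{-1/2})$.

*Fifth, the imbalance responds linearly.* By Donsker's theorem and the entropy bound, the interpolated paths $s\mapsto\sqrt q\,Y_{s/q}$ are tight under $\mathbb P'$. By the approximate shift invariance, a subsequence converges to a continuous process $y(s)$, $s\in\mathbb R$, with stationary increments. On bounded intervals its law has finite entropy relative to Wiener measure. It is thus absolutely continuous there, and $\sup_{[0,1]}|y|$ is integrable. By the ergodic theorem, $y(s)/s$ has an almost sure limit $\theta$ as $s\to\infty$.

We claim that $\theta=0$. Suppose that $\theta>3\theta_0>0$ with positive probability. For all large $s$, the following then hold together with probability bounded below:

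$$\min\nolimits_{[0,s]}y<\min\nolimits_{[s,2s]}y,\qquad y(2s)-y(s)>2\theta_0s,\qquad \max\nolimits_{[0,2s]}y-y(2s)<\theta_0s.$$

On this event no old agent of bias $-a$ dies between the times $s/q$ and $2s/q$, by eq. (20). By eq. (19), in this interval $N_-$ increases by at least $2b\theta_0s\sqrt{qN}$ and $N_+$ by at most $b\theta_0s\sqrt{qN}$, up to $o(\sqrt{qN})$. For large $s$ this contradicts the bound $\mathbb E'J\le C\sqrt{qN}$, which holds at all times with the same $C$. Negative $\theta$ is excluded in the same way.

It follows that almost surely

$$\sup\nolimits_{s\le0}y>\max\nolimits_{[0,1]}y,\qquad \inf\nolimits_{s\le0}y<\min\nolimits_{[0,1]}y.\tag{21}$$

For the first inequality it suffices to consider the invariant event on which $\bar y(n)=\sup_{s\le n}y(s)$ is finite. There the increments of $\bar y$ are stationary and nonnegative, and $\bar y(n)/n\to0$. They must therefore vanish, so $\max_{[0,1]}y\le\bar y(0)$. If equality had positive probability, Poincaré recurrence would give two disjoint closed unit intervals with the same maximum. That event has Wiener measure zero. The second inequality is symmetric.

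Now use a window that starts at $-S/q$. By eq. (21), for large $S$ the range of $y$ on $[0,1]$ lies strictly inside its range on $[-S,0]$ with probability close to one. On this event, during $[0,1/q]$, no old biased agent dies and the maximum and minimum in eq. (19) stay fixed.

Put $\mu_t=M_t/\sqrt{qN}$. Let first $N$ and then $S$ tend to infinity, using eq. (12) and $a\to1$. For any sequence of times $0\le t\le1/q$ we get

$$\mu_t=\tilde\mu_t+o(1),\qquad \tilde\mu_t:=\mu_0-2b\sqrt q\,Y_t.\tag{22}$$

*Sixth, stationarity fixes the loss.* For a fixed $\rho>0$ let $g(z)=\rho^2[1-\cos(z/\rho)]$. This function and all its derivatives are bounded, and

$$|g'(z)|\le|z|,\qquad g''(z)\ge1-|z|/\rho .$$

Let $n$ be the largest multiple of $p$ not exceeding $1/q$. Taylor's formula gives

$$\mathbb E'\,\frac{g(\tilde\mu_n)-g(\tilde\mu_0)}{2b}=-\sqrt q\sum_{0\le t<n}\mathbb E'[g'(\tilde\mu_t)h_t]+q\sum_{0\le t<n}\mathbb E'[b\,g''(\tilde\mu_t)]+o(1).$$

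By eq. (22) we may replace $\tilde\mu$ by $\mu$ everywhere. In the first sum this uses the Cauchy–Schwarz inequality and eq. (18). The left-hand side then tends to zero, by eq. (12) and the approximate shift invariance.

Multiply by $\mathbb E\chi$, and use $\mu_th_t\ge0$, $\chi\le1$ and $\mathbb E|\mu_t|\le C$. The result is

$$\mathbb E[\chi b]-C/\rho-o(1)\le\sqrt q\sum_{0\le t<n}\mathbb E[\mu_th_t]\le\frac{\langle Mh\rangle}{q\sqrt N}.$$

Letting $\rho\to\infty$ proves eq. (17). Letting $\delta\to0$ in eq. (16) and comparing with the sum rule (4), we obtain

$$\langle Mh\rangle=q\,dB-o(q\sqrt N),\qquad \Big\langle\sum_{i\ \rm biased}\tau_i\Big\rangle=o(\sqrt N).\tag{23}$$

Finally, fix $\Lambda>0$. By eq. (10), $|M|\le\Lambda\sqrt{qN}$ with probability at least $1-C/\Lambda$. The variance of $\sum_i\sigma_i$ always lies between $qN/L$ and $N$. On this event eq. (5) therefore gives $\tau_i\ge c_\Lambda/\sqrt N$ for every agent. By eq. (23), $\langle N_b\rangle/N\le C/\Lambda+o(1)$. Since $\Lambda$ is arbitrary, Theorem 2 is proved. ∎

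These results can be compared with earlier analytical work. In the notation of [4], $1-2P_m(x)$ is the loss rate of an agent of type $x$. Eqs. (3) and (23) are consistent with the balance relation $P\propto P_0/(1-2P_m)$ derived there. What fails is the hypothesis $1-2P_m\propto P_c$. In the example, the ratio of the biased to the neutral loss rate exceeds its predicted value $v$ by a factor asymptotic to $L\langle N_0\rangle/\langle N_b\rangle$, which diverges.

The same hypothesis was obtained in [3] for the model of Johnson *et al.* [2], whose memory can be removed without visible effect in simulations [7]. In [3] the field $h$ is dropped because the two outcomes are equally frequent. The sum rule shows that the relevant quantity is its correlation with $M$, which need not vanish.

The idea that fluctuations of $M$ matter is not new. Nakar and Hod [8] observed oscillating winning probabilities in simulations of large populations, and questioned the steady-state assumption. The adiabatic theory of Chen, Wang and Yuan [9] weighs the cost of an imbalance against the self-interaction of the agents, and includes a three-group model with exactly deterministic extremes. In these works the extreme agents lose their advantage only when the prize is smaller than the fine, the transition found in [10]. Here prize and fine are equal, every strategy has $P_c>0$, and no closure approximation is made.

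In summary, the law $P\propto P_0/P_c$ has been tested against the exact stationary dynamics of independent agents. For each fixed threshold, its worst-case error over symmetric three-point distributions tends to the largest possible value. By a diagonal argument the same is true if $z_c$ grows slowly enough with $N$. Any general justification of the law must therefore restrict $P_0$ or require the threshold to grow fast enough.

Two questions remain open. Theorem 2 does not reach the limit $N\to\infty$ at fixed $q$, mainly because of the logarithm in eq. (15). Theorem 1 does cover that limit, but it has not been shown that $\kappa$ stays bounded away from zero.
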